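\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dtop}{\delta_{\mathrm{top}}}

\title{Sharp Bounds for Two-Scale Persistent Laplacian Eigenvalues under One-Simplex Insertions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The persistent Laplacian of a pair of simplicial complexes $K\subseteq L$ describes how the cycles present at one scale are filled at a later scale. The movement of its eigenvalues under the insertion of one simplex has been estimated for $K=L$. We treat arbitrary pairs. When a $(k+1)$-simplex $\sigma$ is added to $L$, the eigenvalues in degree $k$ move in total by at most $\|\partial\sigma\|^2+m$, where $m$ is the number of $k$-simplices of $L$ outside $K$. The term $m$ can be dropped in degree zero and for complexes in $\R^{k+1}$. In general, linear growth in $m$ is unavoidable for every $k\ge1$. We also find the optimal bound in terms of face degrees, and the optimal bound in terms of the number of vertices up to an additive $k+6$. Jumps of order $n$ occur in Vietoris--Rips filtrations of $n$ points in the plane. Finally, for $k\ge1$ we determine exactly which pairs of matrices occur before and after an insertion.
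\end{abstract}

\section{Introduction}\label{sec:intro}

Topological data analysis represents a data set by a growing family of simplicial complexes. For two members $K\subseteq L$ of the family, persistent homology counts the holes of $K$ that are still open in $L$. The persistent Laplacian, introduced by Lieutier and by Wang, Nguyen and Wei (see \cite{WNW,MWW}), refines this count. Its nullity is the persistent Betti number, and its positive eigenvalues record how efficiently the other cycles are filled. These eigenvalues are used as features in learning tasks \cite{DWS,JKP}, so their sensitivity to small changes of the input matters.

Several kinds of stability are known. M\'emoli, Wan and Wang expressed the up-persistent Laplacian as a Schur complement, and proved that its eigenvalues are monotone and stable in an interleaving sense \cite{MWW}. Liu, Li and Wu gave an algebraic stability theorem \cite{LLW}, and Wolf, Fan and Monod extended monotonicity and stability to Hilbert complexes \cite{WFM}. Kirchner and Vittorietti identified the difference between the operators at neighbouring pairs of a filtration and located the pairs where it can be nonzero \cite{KV}. Botnan and Dong described the operator explicitly for non-branching complexes \cite{BD}.

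The size of a single step was studied by Anh, Dik and Anh \cite{ADA}, who state that inserting $\sigma$ moves each eigenvalue by at most $2\|\partial\sigma\|$. Their operator involves one scale only: it is the case $K=L$. Their argument establishes the Weyl bound $\|\partial\sigma\|^2$, and the stated bound is valid exactly when $\dim\sigma\le3$ (see Section~\ref{ss:main}). With two scales, the update is no longer determined by $\partial\sigma$. The new simplex may complete a chain that runs through all of $L$ and meets $K$ far from $\sigma$.

We therefore ask: \emph{how far can one simplex move the spectrum of the persistent Laplacian of an arbitrary pair?} If $L'=L\cup\{\sigma\}$ with $\dim\sigma=k+1$, and $m$ is the number of $k$-simplices in $L\setminus K$, we prove that
\[
 \sum_j\bigl|\lambda_j^{K,L'}-\lambda_j^{K,L}\bigr|\;\le\;\|\partial\sigma\|^2+m .
\]
The right side does not depend on the size of $K$ or on the number of $(k+1)$-simplices. The setting of \cite{ADA} has $m=0$, and there equality holds.

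The paper makes three contributions.
\begin{enumerate}
\item \textbf{Bounds for all pairs.} Theorem~\ref{thm:main} gives the inequality above, companion bounds in terms of degrees and vertices, and two settings in which $\|\partial\sigma\|^2$ alone suffices.
\item \textbf{Matching examples.} Theorem~\ref{thm:sharp} shows that, for every $k\ge1$, the degree bound is optimal, the vertex bound is optimal up to an additive $k+6$, and the order of growth in $m$ is optimal.
\item \textbf{A description of all updates.} Theorem~\ref{thm:all} characterizes, for $k\ge1$, the pairs of operators related by one insertion.
\end{enumerate}

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:bounds} states and proves the results and works through a planar example. Section~\ref{sec:concl} lists what remains open.

\section{Problem Setup}\label{sec:setup}

We recall the two-scale operator and reduce the effect of an insertion to one Rayleigh quotient.

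\subsection{Simplicial pairs and filtrations}

All complexes are finite and unweighted. A \emph{facet} of a simplex is a face of codimension one. A complex \emph{lies in $\R^d$} if it can be realized there by straight simplices that meet only in common faces. Pairs $K\subseteq L$ usually come from two scales of a filtration. For example, the Vietoris--Rips complex $\mathrm{VR}(r)$ of a point cloud consists of the subsets of diameter at most $r$, and one takes $K=\mathrm{VR}(r)$ and $L=\mathrm{VR}(s)$ with $r\le s$.

\begin{definition}[Inner and outer simplices]
Fix $K\subseteq L$ and a degree $k\ge0$. Let $I$ be the set of $k$-simplices in $L\setminus K$, and let $m=|I|$. A $(k+1)$-simplex whose facets lie in $L$ is \emph{outer} if it has a facet in $I$, and \emph{inner} otherwise.
\end{definition}

\subsection{Chains, boundaries, and the persistent Laplacian}

Let $C_k(L)$ be the real chain group, with the oriented $k$-simplices as an orthonormal basis. We write $\partial$ for the boundary map, $Z_k$ for the space of cycles, $c_t$ for the coefficient of a simplex $t$ in a chain $c$, and $[t:\tau]$ for the coefficient of $\tau$ in $\partial t$. The join $a*b$ of chains on disjoint vertex sets is defined by concatenating oriented simplices. It satisfies $\|a*b\|=\|a\|\,\|b\|$. For a vertex $v$ and a chain $c$ of positive dimension,
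\begin{equation}\label{eq:cone}
 \partial(v*c)=c-v*\partial c .
\end{equation}

\begin{definition}[Up-persistent Laplacian \cite{WNW,MWW}]
Let
\[
 W^{K,L}=\{c\in C_{k+1}(L):\partial c\in C_k(K)\},
\]
and let $B:W^{K,L}\to C_k(K)$ be the restriction of $\partial$. The \emph{up-persistent Laplacian} in degree $k$ is $\Delta^{K,L}=BB^*$. Its eigenvalues, in nondecreasing order, are $\lambda_j^{K,L}$.
\end{definition}

The \emph{full} persistent Laplacian is obtained by adding $\partial_k^*\partial_k$, which depends only on $K$. If $(w_i)$ is an orthonormal basis of $W^{K,L}$, then
\begin{equation}\label{eq:basis}
 \Delta^{K,L}=\sum_i(\partial w_i)(\partial w_i)^*,\qquad
 \lambda_{\max}^{K,L}=\max\{\|\partial c\|^2:c\in W^{K,L},\ \|c\|\le1\}.
\end{equation}

\subsection{Insertion of a simplex and the rank-one update}

Let $\sigma\notin L$ be a $(k+1)$-simplex whose proper faces lie in $L$, and put $L'=L\cup\{\sigma\}$. Then $\|\partial\sigma\|^2=k+2$. Adding to $L$ a simplex of any other dimension leaves $\Delta^{K,L}$ unchanged.

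Write $W=W^{K,L}$ and $W'=W^{K,L'}$, so that $W=\{c\in W':c_\sigma=0\}$. If $W'=W$, the operator does not change. Otherwise let $c^\sigma$ be the shortest chain in $W'$ with coefficient $1$ on $\sigma$. It spans the orthogonal complement of $W$ in $W'$, so \eqref{eq:basis} gives
\begin{equation}\label{eq:update}
 \Delta^{K,L'}=\Delta^{K,L}+\frac{(\partial c^\sigma)(\partial c^\sigma)^*}{\|c^\sigma\|^2}.
\end{equation}
This identity is the one-simplex case of \cite[Theorem~3.1]{KV}.

\subsection{Restated objective}

Put $\delta_j=\lambda_j^{K,L'}-\lambda_j^{K,L}$. The update \eqref{eq:update} is positive semidefinite of rank at most one. Hence $\delta_j\ge0$ and the two spectra interlace \cite[\S4.3]{HJ}. Taking traces, we find that the \emph{total drift} is
\begin{equation}\label{eq:rho}
 \rho:=\sum_j|\delta_j|=\frac{\|\partial c^\sigma\|^2}{\|c^\sigma\|^2},
\end{equation}
with $\rho=0$ when $W'=W$. Our task is to bound this quotient and to decide how much of it one eigenvalue can receive. Table~\ref{tab:notation} collects the notation.

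\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{lp{11cm}}
\hline
$I$, $m$ & The set of $k$-simplices in $L\setminus K$, and its size.\\
$D$ & The largest number of $(k+1)$-simplices of $L'$ containing one $k$-simplex of $K$.\\
$n$ & The number of vertices of $L'$.\\
$W$, $W'$ & The $(k+1)$-chains of $L$, respectively $L'$, with boundary in $K$.\\
$\delta_j$, $\dtop$, $\rho$ & The drift of the $j$-th eigenvalue, the drift of the largest eigenvalue, and the total drift.\\
\hline
\end{tabular}
\end{table}

\section{Quantitative bounds for two-scale drift}\label{sec:bounds}

\subsection{Main theorems}\label{ss:main}

\begin{theorem}[Two-scale insertion bound]\label{thm:main}
For every $k\ge0$, every pair $K\subseteq L$, and every $(k+1)$-simplex $\sigma$ inserted into $L$,
\[
 \rho=\sum_j\bigl|\lambda_j^{K,L'}-\lambda_j^{K,L}\bigr|\le\|\partial\sigma\|^2+m .
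\]
More precisely:
\begin{enumerate}
\item[(a)] If $\sigma$ is inner, then $\rho=\|\partial\sigma\|^2$.
\item[(b)] If $\sigma$ is outer, then
\[
 \rho\le\min\{\,m+k+1,\ (k+1)D,\ n\,\}.
\]
If $L'$ arises from $L$ by inserting any number of outer simplices, each $\delta_j$ lies between $0$ and this minimum.
\item[(c)] If $k=0$, or if $L'$ lies in $\R^{k+1}$, then $\rho\le\|\partial\sigma\|^2$.
\end{enumerate}
The same statements hold for the full persistent Laplacian.
\end{theorem}

Part (a) is elementary and covers the setting of \cite{ADA}. That paper calls $\sigma$ a $k$-simplex but appends its boundary as a column of $\partial_{k+1}$, and we follow the latter convention. It also restricts the operator to its image, which only removes zero eigenvalues. For $k\le2$ we have $k+2\le2\sqrt{k+2}$, so (a) gives the bound of \cite[Theorem~3.1]{ADA} for the sum of all drifts. For $k\ge3$ that bound is false, since filling the boundary of a $(k+1)$-simplex moves an eigenvalue from $0$ to $k+2$. The discrepancy comes from \cite[Lemma~3.5]{ADA}, where a square root is taken on one side of an inequality only.

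The next theorem shows that a single eigenvalue can come close to the bounds in (b).

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] For every $D\ge1$ and $\varepsilon>0$, there is an insertion of one outer simplex with $\dtop>(k+1)D-\varepsilon$.
\item[(b)] For every $n\ge k+5$, there is an insertion of one outer simplex with $\dtop>n-k-6$.
\item[(c)] For every positive multiple $m$ of $6$, there is an insertion of one outer simplex with $\dtop>m/12$. For every $m\ge2$, there is an insertion of several outer simplices with $\dtop=m+k+1$.
\item[(d)] Among one-simplex insertions with $L'$ lying in $\R^{k+2}$, the drift $\dtop$ is unbounded.
\end{enumerate}
\end{theorem}

Thus, for complexes in $\R^d$ and degrees $0\le k\le d-1$, a bound in terms of $\|\partial\sigma\|$ alone exists exactly when $k=0$ or $k=d-1$. If $L$ is unrestricted, all possible updates can be listed.

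\begin{theorem}[All one-simplex updates]\label{thm:all}
Let $k\ge1$, let $K$ be a complex, and let $A,A'$ be symmetric matrices indexed by its $k$-simplices. There exist $L\supseteq K$ and a $(k+1)$-simplex $\sigma$ with
\[
 \Delta^{K,L}=A,\qquad \Delta^{K,L\cup\{\sigma\}}=A'
\]
if and only if
\begin{enumerate}
\item[(i)] $A$ and $A'$ have rational entries and images contained in $Z_k(K)$;
\item[(ii)] $A-\Delta^{K,K}$ is positive semidefinite;
\item[(iii)] $A'-A$ is positive semidefinite of rank at most one.
\end{enumerate}
\end{theorem}

\subsection{Theoretical guarantees}

The proofs use five lemmas. The first two give the bound in terms of $m$, and the other three supply the constructions. Sums over $tt'$ run over unordered pairs of distinct vertices of a graph.

\begin{lemma}[Two graph inequalities]\label{lem:graph}
Let $H$ be a simple graph with edge set $E$, with $e=|E|$ and degrees $d_t$. Let $x$ be a real vector on its vertices.
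\begin{enumerate}
\item[(i)] $q(x):=\sum_{tt'\in E}(x_t+x_{t'})^2\le(e+1)\|x\|^2$.
\item[(ii)] If $H$ has no isolated vertices, then
\[
 -2\sum_{tt'\notin E}x_tx_{t'}\le\sum_t(e-d_t)x_t^2+C_H(x),
\]
where $C_H(x)=0$ if $H$ is connected, and otherwise
\[
 C_H(x)=2\sum_{tt'\in E}\frac{|x_tx_{t'}|}{\sqrt{d_td_{t'}}}.
\]
\end{enumerate}
\end{lemma}

Part (i) follows from the classical edge-degree estimate of Anderson and Morley \cite{AM}. Part (ii) will control the interaction of the simplices inside one set of $k+3$ vertices.

\begin{proof}
(i) For an edge $tt'$ we have $d_t+d_{t'}\le e+1$ and
$(x_t+x_{t'})^2\le(d_t+d_{t'})(x_t^2/d_t+x_{t'}^2/d_{t'})$. Now sum over the edges.

(ii) Put $S=\sum_tx_t$. Expanding $S^2$ shows that the claim is equivalent to
\begin{equation}\label{eq:graph}
 q(x)\le(e-1)\|x\|^2+S^2+C_H(x).
\end{equation}
If $H$ is connected, it has at most $e+1$ vertices, so $t$ is nonadjacent to at most $e-d_t$ others. The claim then follows from $-2x_tx_{t'}\le x_t^2+x_{t'}^2$. If every component has at most $e-2$ edges, then \eqref{eq:graph} follows by applying (i) to each component.

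In the remaining case, $H$ is the disjoint union of a single edge and a connected graph $H_1$ with $f=e-1\ge1$ edges. Let $y=(y_1,y_2)$ and $x'$ be the two corresponding parts of $x$, with coordinate sums $Y$ and $S'$. Let $q_1$ and $C_1$ be the contributions of the edges of $H_1$ to $q(x)$ and $C_H(x)$. The single edge contributes $\|y\|^2+2y_1y_2$ to $q(x)$ and $2|y_1y_2|$ to $C_H(x)$. Minimizing over $Y$ gives
\[
 (f-1)\|y\|^2+(S'+Y)^2\ge\frac{f-1}2Y^2+(S'+Y)^2\ge\frac{f-1}{f+1}S'^2 .
\]
It therefore suffices to prove
\[
 q_1\le f\|x'\|^2+\frac{f-1}{f+1}S'^2+C_1 .
\]
For $f=1$ this is immediate. For $f\ge3$, average (i) and the connected case of \eqref{eq:graph}, both applied to $H_1$. This gives $q_1\le f\|x'\|^2+S'^2/2$, which is enough.

For $f=2$, the graph $H_1$ is a path, with values $a,w,b$ in this order. Then $q_1\le2\|x'\|^2+2w(a+b)$, and we are done if $w(a+b)\le0$. Otherwise $S'^2\ge4w(a+b)$ and $C_1\ge\sqrt2\,w(a+b)$. The inequality follows because $4/3+\sqrt2>2$.
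\end{proof}

\begin{lemma}[Boundary of an outer chain]\label{lem:outer}
Let $I$ be any family of $m$ simplices of dimension $k$ on a finite vertex set $V$. Let $T$ be the family of all $(k+1)$-simplices on $V$ with a facet in $I$. Let $\pi$ be the projection that sets the coordinates in $I$ to zero. Every chain $c$ supported on $T$ satisfies
\[
 \|\pi\partial c\|^2\le(m+k+1)\|c\|^2 .
\]
\end{lemma}

This is the central estimate, and it is independent of $|V|$. For $k=1$, the slightly weaker constant $m+3$ can be deduced from Lew's spectral bound for independence complexes \cite[Theorem~1.3]{Lew} together with the bound on the two largest Laplacian eigenvalues of a graph in \cite{HMT}. The argument below gives the optimal constant for all $k\ge1$ and $m\ge2$.

\begin{proof}
For $t\in T$, let $d_t$, $a_t$ and $u_t$ count the $\tau\in I$ for which $|\tau\setminus t|$ equals $0$, equals $1$, and is at least $2$, respectively. Thus
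\begin{equation}\label{eq:count}
 d_t+a_t+u_t=m,\qquad d_t\ge1 .
\end{equation}

\emph{Step 1: localization.} For a set $Q\subseteq V$ of size $k+3$, define a graph $H_Q$. Its vertices are the facets of $Q$ that belong to $T$, and $tt'$ is an edge when $t\cap t'\in I$. Each member of $I$ contained in $Q$ lies in exactly two facets of $Q$, both in $T$. So the edges of $H_Q$ correspond bijectively to these members of $I$, and a vertex $t$ has degree $d_t\ge1$. We ignore the sets $Q$ for which $H_Q$ is empty.

Orient $Q$ and put $x^Q_t=[Q:t]\,c_t$. For distinct facets $t,t'$ of $Q$, the identity $\partial\partial Q=0$ gives
\[
 [t:t\cap t']\,[t':t\cap t']=-[Q:t]\,[Q:t'].
\]
Two distinct members of $T$ with a common facet lie in exactly one $Q$. Consequently
\[
 \|\pi\partial c\|^2=\sum_t(k+2-d_t)c_t^2-2\sum_Q\ \sum_{tt'\notin E(H_Q)}x_t^Qx_{t'}^Q .
\]
Apply Lemma~\ref{lem:graph}(ii) to each $H_Q$. The number $|E(H_Q)|-d_t$ counts the members of $I$ contained in $Q$ but not in $t$, so its sum over all $Q\supset t$ is $a_t$. We obtain
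\begin{equation}\label{eq:local}
 \|\pi\partial c\|^2\le\sum_t(k+2-d_t+a_t)c_t^2+\sum_QC_{H_Q}(x^Q).
\end{equation}

\emph{Step 2: the correction terms.} For $\tau\in I$, let $\Gamma_\tau$ be the graph on $V\setminus\tau$ in which $vv'$ is an edge when $H_{\tau\cup\{v,v'\}}$ is disconnected. For $p\notin\tau$ and $t=\tau\cup\{p\}$, put $y^\tau_p=|c_t|/\sqrt{d_t}$. Regroup the terms by $\tau$ and apply Lemma~\ref{lem:graph}(i) to $\Gamma_\tau$:
\[
 \sum_QC_{H_Q}(x^Q)=\sum_{\tau\in I}2\sum_{vv'\in E(\Gamma_\tau)}y_v^\tau y_{v'}^\tau
 \le\sum_{\tau\in I}\sum_{p\notin\tau}\bigl(1+|E(\Gamma_\tau)|-\deg_{\Gamma_\tau}p\bigr)(y_p^\tau)^2 .
\]
Let $vv'$ be an edge of $\Gamma_\tau$ that avoids $p$, and let $Q=\tau\cup\{v,v'\}$. In $H_Q$, the edge corresponding to $\tau$ joins $Q\setminus\{v\}$ and $Q\setminus\{v'\}$. Another component of $H_Q$ contains an edge, which corresponds to some $\tau'\in I$. This $\tau'$ lies in $Q$ but in neither of those two facets, so
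\[
 \tau'\setminus(\tau\cup\{p\})=\{v,v'\}.
\]
Different edges $vv'$ therefore give different $\tau'$, and each such $\tau'$ is counted by $u_{\tau\cup\{p\}}$. Hence $|E(\Gamma_\tau)|-\deg_{\Gamma_\tau}p\le u_{\tau\cup\{p\}}$. Each $t\in T$ arises from exactly $d_t$ pairs $(\tau,p)$, so
\[
 \sum_QC_{H_Q}(x^Q)\le\sum_t(1+u_t)c_t^2 .
\]

\emph{Step 3: summation.} Substitute this into \eqref{eq:local}. By \eqref{eq:count}, the resulting coefficient of $c_t^2$ is $m+k+3-2d_t\le m+k+1$.
\end{proof}

\begin{lemma}[A one-simplex switch]\label{lem:switch}
Let $M$ be a complex of dimension $k\ge1$, let $z\neq0$ be an integer $k$-cycle of $M$, and let $\alpha>0$ be rational. There are a complex $G\supseteq M$ of dimension $k+1$ and a $(k+1)$-simplex $\sigma\in G$ such that every simplex of $G\setminus M$ has a vertex outside $M$, and
\[
 \Delta^{M,G\setminus\{\sigma\}}=0,\qquad \Delta^{M,G}=\alpha zz^* .
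\]
Moreover, $z=\partial b$ for a chain $b$ of $G$ with $\|b\|^2=1/\alpha$.
\end{lemma}

We fill a large multiple of $z$ by a punctured sphere, so that filling $z$ itself puts only a small coefficient on $\sigma$. Parallel copies then adjust the cost of the other simplices. Spheres joined by tubes were used to encode linear equations by Ding, Kyng, Probst Gutenberg and Zhang \cite{DKPZ}, and gadgets that fill a prescribed integer cycle appear in work of King and Kohler \cite{KK}. Here we also need exact control of the norm and dependence on a single simplex.

\begin{proof}
Choose a positive integer $R$ with $R^2>\alpha$, and positive integers $a,a'$ with
\[
 1+(k+2)\,a/a'=R^2/\alpha .
\]
Take a new vertex $u$ and write $u*(Rz)=s_1+\dots+s_N$ as a sum of oriented simplices, with repetitions allowed. By \eqref{eq:cone}, $\sum_i\partial s_i=Rz$. Add the proper faces of the $s_i$ to $M$, obtaining a $k$-dimensional complex $X$.

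On new vertices, take an oriented triangulated $(k+1)$-sphere with $N$ pairwise vertex-disjoint $(k+1)$-simplices and at least $a+1$ further $(k+1)$-simplices. Remove the $N$ simplices. To the boundary of each hole attach a collar, namely its product with an interval, triangulated with vertices only at the two ends. The result $\Sigma$ is an oriented manifold, and it is connected because $k+1\ge2$.

Glue the $i$-th boundary component of $\Sigma$ to the boundary of $s_i$ in $X$, by a vertex bijection that respects orientations. Every simplex of $\Sigma$ outside its boundary contains an interior vertex, and each interior vertex is adjacent to at most one boundary component. These simplices therefore remain distinct, and we obtain a simplicial complex $G_0$.

Orient the $(k+1)$-simplices of $G_0$ as in $\Sigma$, and let $b_0$ be their sum. Then $\partial b_0=Rz$. If a $(k+1)$-chain of $G_0$ has boundary in $M$, its coefficients agree across every interior $k$-face of $\Sigma$. By connectedness it is a multiple of $b_0$.

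Fix a $(k+1)$-simplex $\sigma$ of $G_0$. For the other $(k+1)$-simplices $t$, choose positive integers $p_t$ with $\sum_t1/p_t=a/a'$. This is possible because there are at least $a$ of them: start with $a$ copies of $1/a'$ and repeatedly split a term into two halves. Form $G$ by replacing each $t\ne\sigma$ with $p_t$ cones over its boundary, with new apexes $v_{t,i}$.

Let $c\in W^{M,G}$. No simplex of $M$ contains $v_{t,i}$. By \eqref{eq:cone}, the part of $c$ containing $v_{t,i}$ is thus a cone over a $k$-cycle in the boundary of $t$, and such a cycle is a multiple of $\partial t$. Hence
\[
 c=\gamma\sigma+\sum_{t,i}\gamma_{t,i}\,v_{t,i}*\partial t .
\]
Since $\partial(v_{t,i}*\partial t)=\partial t$, the description of $G_0$ shows that a chain of this form lies in $W^{M,G}$ exactly when $\sum_i\gamma_{t,i}=\gamma$ for every $t$. In that case $\partial c=\gamma Rz$. Taking $\gamma=0$ gives $\Delta^{M,G\setminus\{\sigma\}}=0$.

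For $\gamma=1$, the norm is least when $\gamma_{t,i}=1/p_t$. So
\[
 \|c^\sigma\|^2=1+(k+2)\sum_t1/p_t=R^2/\alpha .
\]
Now \eqref{eq:update} gives $\Delta^{M,G}=\alpha zz^*$, and we take $b=c^\sigma/R$.
\end{proof}

\begin{lemma}[Winding test]\label{lem:winding}
Let $k=1$ and $Z_1(K)=\R z$. Let $w$ be a vertex that lies in no edge of $K$ and whose link in $L$ is a path. Suppose that a linear functional $\theta$ on the $1$-chains of $L$ avoiding $w$ satisfies $\theta(z)\ne0$, and $\theta(\partial t)=0$ for every triangle $t\in L$ avoiding $w$. Then $\Delta^{K,L}=0$.
\end{lemma}

This test certifies that a cycle stays open until the last triangle around $w$ arrives.

\begin{proof}
Write $c\in W$ as $w*y+c'$, where $y$ and $c'$ avoid $w$. No edge of $\partial c$ contains $w$, so $\partial y=0$. As $y$ is supported on a path, $y=0$. Thus $\theta(\partial c)=0$. Since $\partial c\in\R z$, it follows that $\partial c=0$.
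\end{proof}

\begin{lemma}[Raising the degree]\label{lem:raise}
Let $\dim L'=k+1$, and let $L'$ arise from $L\supseteq K$ by inserting outer simplices, with $\dtop>0$. For a new vertex $v$, put
\[
 \widehat K=L'\cup(v*K),\qquad \widehat L=L'\cup(v*L),\qquad \widehat L'=v*L' .
\]
In degree $k+1$, this is an insertion of the same number of outer simplices, with the same $m$. Its largest eigenvalue moves by at least $\dtop$. If $W=0$, then the corresponding space $\widehat W$ is zero and the largest eigenvalue moves by exactly $\dtop+1$.
\end{lemma}

The lemma lets us build most examples in degree one. Each application costs one vertex and one ambient dimension.

\begin{proof}
The $(k+1)$-simplices of $\widehat L\setminus\widehat K$ are the $v*\tau$ with $\tau\in I$, and the inserted simplices are the cones over those of $L'\setminus L$. By \eqref{eq:cone}, the isometry $c\mapsto v*c$ maps $W$ onto $\widehat W$ and $W'$ onto $\widehat W'$, and
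\[
 \|\partial(v*c)\|^2=\|\partial c\|^2+\|c\|^2 .
\]
By \eqref{eq:basis}, each of the two largest eigenvalues increases by $1$ if its chain space is nonzero, and remains $0$ otherwise. Finally, $W'\ne0$ because $\dtop>0$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
(a) If $\sigma$ is inner, then $\sigma\in W'$, so $c^\sigma=\sigma$. Apply \eqref{eq:rho}.

(b) Suppose that $L'\setminus L$ consists of outer simplices, and let $c\in W'$ be orthogonal to $W$. Each inner simplex of $L'$ belongs to $W$, so $c$ is supported on outer simplices. Since $\pi\partial c=\partial c$, Lemma~\ref{lem:outer} gives $\|\partial c\|^2\le(m+k+1)\|c\|^2$.

An outer simplex has at most $k+1$ facets in $K$. Summing over the $k$-simplices $\eta$ of $K$ and using Cauchy--Schwarz, we get
\[
 \|\partial c\|^2=\sum_{\eta}\Bigl(\sum_{t\supset\eta}[t:\eta]\,c_t\Bigr)^2\le D\sum_{\eta}\sum_{t\supset\eta}c_t^2\le(k+1)D\|c\|^2 .
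\]
The standard bound $\|\partial c\|^2\le n\|c\|^2$ (see \cite{DR}) holds because $\partial^*\partial+\partial\partial^*=n\,\mathrm{Id}$ on the $(k+1)$-chains of the full simplex with $n$ vertices.

For one simplex, take $c=c^\sigma$ in \eqref{eq:rho}. For several, these estimates and \eqref{eq:basis} show that $\Delta^{K,L'}-\Delta^{K,L}$ is positive semidefinite, with norm at most the stated minimum. Weyl's inequality then bounds each $\delta_j$. Parts (a) and (b) together give $\rho\le\|\partial\sigma\|^2+m$.

(c) We may assume $W'\ne W$. Put $c=c^\sigma$, and first let $k=0$. By flow decomposition \cite[\S3.5]{AMO}, we have $c=\sum_i\beta_i\gamma_i$ with $\beta_i>0$. Here each $\gamma_i$ is a simple cycle, or a simple path between two vertices in the support of $\partial c$, and it traverses each of its edges in the direction of $c$. Thus $\gamma_i\in W'$ and $\langle\gamma_i,c\rangle>0$. Since $c\perp W$, every $\gamma_i$ uses $\sigma$, and so $\sum_i\beta_i=c_\sigma=1$. Hence $\|\partial c\|\le\sqrt2$. As $\|c\|\ge1$, we obtain $\rho\le2$.

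Now let $L'$ lie in $\R^{k+1}$. We use the decomposition into cells that underlies \cite{BD}. Give all $(k+1)$-simplices the ambient orientation. Each $k$-simplex is then a facet of at most two of them, with opposite signs if there are two. Let $U$ be the set of $(k+1)$-simplices reachable from $\sigma$ by crossing facets in $I$. Since $\partial c$ vanishes on $I$, the chain $c$ equals $1$ on $U$. For each $\tau\in I$, either all or none of the $(k+1)$-simplices containing $\tau$ lie in $U$. So the restriction of $c$ to $U$ belongs to $W'$, and minimality gives $c=\sum_{t\in U}t$. The coefficients of $\partial c$ lie in $\{0,\pm1\}$, and at most $(k+2)|U|$ of them are nonzero. Hence $\rho\le k+2$.

The full persistent Laplacians differ by the same matrix as the up-persistent ones, so all these arguments apply to them too.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:sharp}]
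(a) Take disjoint sets $V_0,\dots,V_{k+1}$ of size $D$. Let $M$ consist of the simplices of dimension at most $k$ with at most one vertex in each $V_i$. Put $s_i=\sum_{v\in V_i}[v]$ and
\[
 T_i=(-1)^i\,s_0*\dots*\widehat{s_i}*\dots*s_{k+1},\qquad y=\sum_iT_i ,
\]
where the hat denotes omission. The $T_i$ have disjoint supports, and
\[
 \|T_i\|^2=D^{k+1},\qquad \|\partial T_i\|^2=(k+1)D^{k+2}.
\]
Also $Dy=\partial(s_0*\dots*s_{k+1})$, so $y$ is a cycle. Apply Lemma~\ref{lem:switch} to $M$, $y$ and $\alpha$, obtaining $G$, $\sigma$ and $b$.

Form $L'$ from $G$ by attaching, for each $i$, a cone with a new apex $p_i$ over the support of $T_i$. Let $K$ be generated by the $k$-simplices that contain some $p_i$, and put $L=L'\setminus\{\sigma\}$. Each $k$-simplex of $K$ lies in exactly $D$ simplices of dimension $k+1$, and $\sigma$ is outer.

A chain in $W$ has the form $g+\sum_ip_i*w_i$, where $g$ is a chain of $G\setminus\{\sigma\}$ and $w_i$ is supported on the support of $T_i$. The part of its boundary that avoids the $p_i$ is $\partial g+\sum_iw_i$, and this part must vanish. So $\partial g\in C_k(M)$, and Lemma~\ref{lem:switch} forces $\partial g=0$. Then every $w_i$ is zero. Hence $\Delta^{K,L}=0$.

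In $L'$, the chain $c=b-\sum_ip_i*T_i$ has boundary $\sum_ip_i*\partial T_i\in C_k(K)$. By \eqref{eq:basis},
\[
 \dtop\ge\frac{(k+2)(k+1)D^{k+2}}{(k+2)D^{k+1}+1/\alpha},
\]
and the right side tends to $(k+1)D$ as $\alpha\to\infty$.

(b) First let $k=1$. Fix $h\ge2$, put $N=2h+1$, and use the vertex set $\Z_N\cup\{w\}$. With all sums over $x\in\Z_N$, define $e_j=\sum_x[x,x+j]$ for $1\le j\le h$, and
\[
 A_j=\sum_x[x,x+1,x+j],\qquad B_j=\sum_x[x,x+j-1,x+j]\qquad(2\le j\le h).
\]
Let $K$ be the $N$-cycle supporting $e_1$. Let $L'$ be generated by the triangles of the $A_j$, the $B_j$ and $w*e_h$. Let $\sigma$ be any triangle containing $w$, and put $L=L'\setminus\{\sigma\}$.

Since $\gcd(h,N)=1$, the link of $w$ is a single cycle in $L'$ and a path in $L$. The functional given by $\theta([x,x+j])=j$ for $1\le j\le h$ satisfies the hypotheses of Lemma~\ref{lem:winding}. Thus $\Delta^{K,L}=0$.

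We have $\partial A_j=\partial B_j=e_1+e_{j-1}-e_j$ and $\partial(w*e_h)=e_h$. Therefore
\[
 c=w*e_h+\frac12\sum_{j=2}^h(A_j+B_j)\qquad\text{satisfies}\qquad\partial c=he_1 .
\]
A triangle of $A_j$ or $B_j$ has exactly one cyclic gap longer than $h$, and this gap determines $x$ and $j$. So these chains have disjoint supports of size $N$, except that $A_2=B_2$. It follows that
\[
 \|c\|^2=2N+\frac{(h-2)N}2=\frac{(h+2)N}2,\qquad\|\partial c\|^2=h^2N,
\]
and hence
\begin{equation}\label{eq:polygon}
 \dtop\ge\frac{2h^2}{h+2}>2h-4 .
\end{equation}
For general $k$, take $h=\lfloor(n-k-1)/2\rfloor$ and apply Lemma~\ref{lem:raise} $k-1$ times. This uses $2h+k+1$ vertices, and we add an isolated vertex if needed. Finally, $2h-4\ge n-k-6$.

(c) By Lemma~\ref{lem:raise}, it suffices to give examples with $k=1$ and $W=0$.

Let $m=6R$. Take vertices $a_i$ indexed modulo $3$ and $x_i$ indexed modulo $3R$. Let $K$ consist of the two cycles through the $a_i$ and through the $x_i$. Let $L'$ be generated by the triangles of
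\[
 c=\sum_{i\in\Z_{3R}}\bigl([a_i,a_{i+1},x_i]+[a_{i+1},x_{i+1},x_i]\bigr).
\]
There are $6R$ edges outside $K$. Each lies in exactly two triangles, and they join the $6R$ triangles into one closed band. So $W'=\R c$, and deleting any one triangle gives a complex $L$ with $W=0$. The boundary $\partial c$ runs $R$ times around the first cycle and once around the second. Thus
\[
 \dtop=\frac{3R^2+3R}{6R}>\frac m{12}.
\]

For the second claim, let $L$ be the complete graph on $u,u',p,x_1,\dots,x_{m-1}$. Let $I$ consist of $uu'$ and the edges $px_i$, and put $K=L\setminus I$. Insert all outer triangles. With $e=[u,u']$ and $y=\sum_i[p,x_i]$, put
\[
 c=2\,e*\partial y-m\,(\partial e)*y,\qquad\text{so that}\qquad \partial c=(m+2)\,(\partial e)*(\partial y)\in C_1(K).
\]
Since $\|y\|^2=m-1$ and $\|\partial y\|^2=m(m-1)$, we find $\|c\|^2=2m(m-1)(m+2)$ and $\|\partial c\|^2=(m+2)\|c\|^2$. Hence $\dtop\ge m+2$, and Theorem~\ref{thm:main}(b) gives equality.

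(d) Again it suffices to treat $k=1$. Let $P$ be a convex $(q+1)$-gon in a plane of $\R^3$, with $q\ge3$ and boundary cycle $z_P$. Let $\sigma$ be the triangle on three consecutive vertices, oriented like $P$. Let $K$ be the boundary of the $q$-gon left after cutting off $\sigma$. Choose distinct points $x_1,\dots,x_q$ off the plane, on a perpendicular ray from an interior point of $P$. Let $L$ be the union of $K$ and the cones from the $x_i$ over the boundary of $P$. The cones are nested, so $L'=L\cup\{\sigma\}$ lies in $\R^3$.

The edge shared by $\sigma$ and $K$ lies in no triangle of $L$, so $\Delta^{K,L}=0$. The chain $c=q^{-1}\sum_ix_i*z_P-\sigma$ belongs to $W'$, with $\|\partial c\|^2=q$ and $\|c\|^2=2+1/q$. Thus $\dtop\ge q/3$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:all}]
The spaces $W$ and $W'$ are defined by integer equations, so the orthogonal projections onto them are rational. Since boundaries are cycles, (i) follows. Condition (ii) follows from \eqref{eq:basis} and $C_{k+1}(K)\subseteq W$, and (iii) follows from \eqref{eq:update}.

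Conversely, assume (i)--(iii). Let $E$ be a rational positive semidefinite matrix with a nonzero $j$-th column $g$. Then $E_{jj}>0$, and $E-gg^*/E_{jj}$ is rational and positive semidefinite, with image strictly contained in that of $E$. Iterating and clearing denominators, we can write
\[
 A-\Delta^{K,K}=\sum_{i=1}^r\alpha_iz_iz_i^*
\]
with nonzero integer cycles $z_i\in Z_k(K)$ and rational $\alpha_i>0$. If $A'\ne A$, write $A'-A=\alpha_0z_0z_0^*$ in the same way.

Let $M$ be the $k$-skeleton of $K$. Apply Lemma~\ref{lem:switch} to each $(z_i,\alpha_i)$, with disjoint sets of new vertices, to obtain $(G_i,\sigma_i)$. Put
\[
 L'=K\cup G_0\cup\dots\cup G_r,\qquad\sigma=\sigma_0,\qquad L=L'\setminus\{\sigma\}.
\]
Each simplex of $L'\setminus K$ belongs to exactly one $G_i$. Hence $W'$ is the orthogonal direct sum of $C_{k+1}(K)$ and the spaces $W^{M,G_i}$. The same holds for $W$, with $G_0\setminus\{\sigma\}$ in place of $G_0$. By \eqref{eq:basis} the operators add, giving $\Delta^{K,L}=A$ and $\Delta^{K,L'}=A'$. If $A'=A$, take for $G_0$ the union of $M$ with a disjoint closed $(k+1)$-simplex $\sigma_0$.
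\end{proof}

\subsection{Sample computation}

With $h=3$, inequality \eqref{eq:polygon} gives a pair on eight vertices in which one triangle moves an eigenvalue by at least $18/5$. This already exceeds $2\|\partial\sigma\|=2\sqrt3$. The experiment in \cite{ADA} uses a planar Vietoris--Rips filtration in degree one. With two scales, such filtrations can have jumps of the largest possible order.

\begin{proposition}\label{prop:rips}
Let $q\ge1$ and $n=21q+1$. For every configuration in a nonempty open set of $n$-point configurations in the plane, there are scales $r<s$ with the following property. Take $k=1$, $K=\mathrm{VR}(r)$ and $L'=\mathrm{VR}(s)$. In every simplex-by-simplex refinement of the filtration, inserting the last simplex of $L'$ gives $\dtop\ge(n-1)/42$.
\end{proposition}

\begin{proof}
Take the origin $w$ and $14q$ equally spaced points on the unit circle. Call every $2q$-th circle point a corner. The seven corners divide the circle into seven arcs. On the ray through the midpoint of each arc, place $q$ auxiliary points at radii $1+j/(2q)$, for $1\le j\le q$.

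Consecutive circle points are less than $0.45/q$ apart, and all other distances are at least $0.5/q$. So for $r=0.47/q$, the complex $K$ consists of isolated vertices and a cycle $z$ with $14q$ edges. Consecutive corners are less than $0.87$ apart, and other pairs of corners are more than $1.5$ apart. Each auxiliary point is within $\sqrt{13/4-3\cos(\pi/7)}<0.75$ of every point of its arc.

Perturb the points slightly, so that all distances are distinct and the corners are the seven points nearest to $w$. These are open conditions, and $K$ is unchanged. Let $s$ be the largest distance from $w$ to a corner, so that $s$ is close to $1$. The link of $w$ in $L'$ is the heptagon of corners. Exactly one edge and two triangles enter at scale $s$, and all three contain $w$. The last simplex $\sigma$ is one of these triangles, so the link of $w$ in $L=L'\setminus\{\sigma\}$ is a path.

Let $\theta$ assign to each oriented edge avoiding $w$ the signed angle it subtends at $w$. Such an edge is shorter than $1.1$, and its ends are farther than $0.9$ from $w$. The angle is therefore less than $\pi/2$ in absolute value. For a triangle $t$ avoiding $w$, the number $\theta(\partial t)$ is a multiple of $2\pi$, and hence is zero. Since $\theta(z)=\pm2\pi$, Lemma~\ref{lem:winding} gives $\Delta^{K,L}=0$.

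Write $z=z_0+z_1+\dots+z_7$, where $z_0$ is the heptagon and $z_i$ is the $i$-th arc closed by its chord. Let $X_i$ be the set of auxiliary points of that arc. The chain
\[
 c=w*z_0+\frac1q\sum_{i=1}^7\sum_{x\in X_i}x*z_i
\]
lies in $L'$ and has boundary $z$. Also $\|c\|^2=7+7(2q+1)/q\le28$. Hence $\dtop\ge14q/28=(n-1)/42$.
\end{proof}

\subsection{Discussions}

\emph{Interlacing is the only general constraint.} Let $\dim K=k\ge1$ and $d=\dim Z_k(K)$, and take any numbers $0\le a_1\le b_1\le\dots\le a_d\le b_d$. By the converse of the interlacing theorem \cite[\S4.3]{HJ}, there is a real vector $v$ such that $\operatorname{diag}(a_j)+vv^*$ has eigenvalues $b_j$. Rational vectors are dense in $Z_k(K)$. So Theorem~\ref{thm:all} yields insertions whose spectra on $Z_k(K)$, before and after, are arbitrarily close to $(a_j)$ and $(b_j)$. The theorem is similar in spirit to realizability results for response matrices of networks \cite{MS}.

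\emph{Insertions at the earlier scale.} Suppose that some $\tau\in I$ whose proper faces lie in $K$ is added to $K$, and pad the old operator with a zero row and column. The space $W$ gains at most one dimension, so the update is again positive semidefinite of rank at most one (compare \cite[Theorem~3.2]{KV}). A new chain $c\perp W$ is supported on outer simplices. If $\tau$ is a facet of $\deg\tau$ simplices of $L$, then $(\partial c)_\tau^2\le\deg\tau\,\|c\|^2$. Lemma~\ref{lem:outer} therefore bounds the total drift of the up-persistent spectrum by $\deg\tau+m+k+1$.

\emph{Large jumps are rare along a filtration.} By \eqref{eq:basis}, the trace of $\Delta^{K,L}$ is at most $k+2$ times the number of $(k+1)$-simplices of $L$, with equality when $L=K$. If $L$ is built from $K$ one simplex at a time, the average of $\rho$ over the $(k+1)$-dimensional insertions is thus at most $\|\partial\sigma\|^2$. In particular, at most a fraction $\varepsilon$ of them have $\rho>\|\partial\sigma\|^2/\varepsilon$.

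\section{Conclusion}\label{sec:concl}

For an arbitrary pair of complexes, one insertion moves the persistent spectrum by at most $\|\partial\sigma\|^2+m$ in total. The boundary norm alone is enough at a single scale, in degree zero, and for complexes in $\R^{k+1}$. In every positive degree, the worst drift of one eigenvalue under an outer insertion has supremum exactly $(k+1)D$ for given $D$, and lies between $n-k-6$ and $n$ for given $n$.

Two constants remain undetermined. The bound $m+k+1$ is attained when several outer simplices are inserted together, but for a single simplex we know only that the best coefficient of $m$ lies between $1/12$ and $1$. The exact additive term in the vertex bound is also open. It would further be of interest to find the typical size of the largest jump for random point clouds.

\end{document}
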